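# How Much Worse Can Sampling Without Replacement Be for the Rank-k Nyström Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-$k$ Nyström method approximates an $n\times n$ positive semidefinite matrix by $CW_k^+C^\top$, using $l$ sampled columns. Kumar, Mohri and Talwalkar (2009) found experimentally that uniform sampling is more accurate without replacement than with it. We study how far this comparison can fail in the standard formulation, where repeated columns are kept.

For every fixed $k$ and $\sqrt n\ll l\ll n$, we construct matrices on which the relative accuracy tends to 1 with replacement and to 0 without it. The threshold $\sqrt n$ is sharp, and for $k=2$ a Gaussian kernel suffices.

We then bound the worst-case ratio of the expected Frobenius errors without and with replacement. Maximized over $k$, it is asymptotic to $n^l(n-l)!/n!$ for $2\le l=o(n^{2/3})$, and it equals $\exp((\frac12+o(1))l^2/n)$ for $\sqrt n\le l=o(n)$. For $k=1$ it is always $O(\sqrt n\log n)$, and the exponent $1/2$ is optimal. For fixed $k\ge6$ and $l/n$ bounded away from 0 and 1, it is at least $n^{\lfloor k/6\rfloor/2-o(1)}$.

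## 1 Introduction

Kernel methods on large datasets lead to matrices that are too expensive to form or decompose. The Nyström method (Williams and Seeger, 2000) builds a low-rank substitute from a few columns, and its accuracy depends on how those columns are drawn.

Drineas and Mahoney (2005) analyzed the rank-$k$ method under non-uniform sampling with replacement. Kumar et al. (2009) compared several schemes and found uniform sampling without replacement to be the most accurate on their datasets. They also proved an error bound for it, and showed that for constant diagonals this bound is tighter than the earlier one. It is natural to ask whether the comparison of bounds can be improved to a comparison of the errors themselves, at least up to a constant factor.

There are reasons to expect so. Hoeffding (1963) proved that sampling without replacement is at least as good for every convex function of the sample sum. His argument extends to matrices (Gross and Nesme, 2010), and the resulting matrix Chernoff bounds have been applied to the Nyström method (Gittens, 2011). Without rank truncation the comparison does hold, because repeated columns are simply wasted (see Chen et al., 2022).

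This paper shows that the comparison fails for the rank-$k$ method, and measures the failure. Once repetitions become likely, sampling with replacement can be nearly optimal while sampling without replacement misses a leading eigenvector entirely. At a suitable rank and for $l=o(n^{2/3})$, the ratio of expected errors is asymptotically as large as it can be for any nonnegative function of the sample. At rank one, in contrast, we prove a polynomial comparison inequality with the optimal exponent.

The closest earlier work is that of Pourkamali-Anaraki and Becker (2019). They showed on specific column sets that truncating $W$ can discard an important direction, and that adding columns can increase the error. Several of our examples build on this displacement effect. We also use equicorrelated blocks, as in the lower bounds of Wang and Zhang (2013). The fact that resampling can inflate a leading eigenvalue is known from the bootstrap (El Karoui and Purdom, 2019). In stochastic optimization, Lai and Lim (2020) and De Sa (2020) refuted the analogous conjecture of Recht and Ré (2012), which concerns products of matrices. We know of no earlier separation in this direction between the two Nyström sampling schemes.

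Section 2 fixes notation. Section 3 reverses the empirical ranking of the sampling methods. Section 4 bounds the ratio of expected errors and discusses the bounds.

## 2 Preliminaries

Let $G=X^\top X\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), and let $x_1,\dots,x_n$ be the columns of $X$. Given $l\le n$ sampled indices, listed in increasing order with repetitions, let $C$ consist of the corresponding columns of $G$ and let $W$ be the corresponding $l\times l$ block. The Nyström approximation is $\tilde G_k=CW_k^+C^\top$, where $W_k$ is a best rank-$k$ approximation of $W$. Ties may be broken by any rule that depends only on $W$.

Let $m_i$ be the number of times index $i$ is drawn, and put $A_m=\sum_i m_ix_ix_i^\top$. Let $Q_m$ project onto the orthogonal complement of the $k$ leading eigenvectors of $A_m$, or onto the kernel of $A_m$ if its rank is below $k$. The singular value decomposition of the sampled columns of $X$ gives $G-\tilde G_k=X^\top Q_mX$. We write

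$$\mathcal E=\|G-\tilde G_k\|_F=\|Q_mXX^\top Q_m\|_F,\qquad \mathcal E_*=\|G-G_k\|_F .$$

If $(\sigma_j,u_j^*)$ are the eigenpairs of $XX^\top$ in decreasing order, then

$$\max\{\mathcal E_*,\ \sigma_1\|Q_mu_1^*\|^2\}\le\mathcal E\le\mathcal E_*+\sum_{j\le k}\sigma_j\|Q_mu_j^*\|^2. \tag{1}$$

The subscripts wo and wr denote uniform sampling without and with replacement. With $(n)_l=n(n-1)\cdots(n-l+1)$, set

$$p=l/n,\qquad D=l^2/n,\qquad \pi=(n)_l/n^l .$$

Here $\pi$ is the probability of no repetition, and $e^{-D}\le\pi\le e^{-l(l-1)/2n}$. Conditioning on no repetition turns one scheme into the other. Hence every nonnegative function $f$ of the sample satisfies

$$\mathbb E_{\rm wo}f\le\pi^{-1}\,\mathbb E_{\rm wr}f. \tag{2}$$

Finally, let $r=\max_i m_i$ and $Z=l-|\{i:m_i>0\}|$.

**Lemma 1.** *For $l\ge4$ and every integer $j\ge2$,*

$$\Pr_{\rm wr}[D/8\le Z\le 3D/4]\ge1-32/D,\qquad \Pr_{\rm wr}[r\ge j]\le D/j!.$$

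*Proof.* We have $\mathbb EZ=l-n+n(1-1/n)^l$, so the Bonferroni inequalities give $D/4\le\mathbb EZ\le D/2$. Deleting a draw lowers $Z$ by one if its index is repeated, and otherwise leaves $Z$ unchanged. At most $2Z$ draws are of the first kind, so the Efron–Stein inequality gives $\operatorname{Var}Z\le2\,\mathbb EZ$. Chebyshev's inequality proves the first claim. For the second, $\Pr[r\ge j]\le n\binom lj n^{-j}\le np^j/j!\le D/j!$. ∎

## 3 Comparison of Sampling Methods

### 3.1 Sampling Methods and Their Ranking

Besides the two uniform schemes, Kumar et al. (2009) test diagonal and column-norm sampling. These draw with replacement, with probabilities $p_i$ proportional to the diagonal entries or to the column norms of $G$. Our result also holds for squared column norms. Their rescaling step replaces $m_i$ by $m_i/(np_i)$ in $A_m$. Performance is measured by the *relative accuracy* $\mathcal E_*/\mathcal E\in[0,1]$.

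**Theorem 1.** *Fix $k\ge1$, and let $l/\sqrt n\to\infty$ and $l/n\to0$.*

*(a) There are SPSD matrices on which the relative accuracy of uniform sampling tends in probability to 1 with replacement and to 0 without replacement.*

*(b) For $k=2$, these can be Gaussian kernel matrices on which the relative accuracy of diagonal and column-norm sampling also tends to 1.*

The condition $l/\sqrt n\to\infty$ is necessary. If $D$ is bounded along a subsequence, then by (2) any event that is typical without replacement has probability bounded below with replacement.

### 3.2 Test Matrices

Our constructions use *clusters* $x_i=\xi_iv+\sqrt\eta\,e_i$, where $v,e_1,e_2,\dots$ are orthonormal and $\xi_i=\pm1$. The signs equal $+1$ unless stated otherwise. The next lemma shows that repetitions raise the leading eigenvalue of a sampled cluster.

**Lemma 2.** *Let $a=\sum m_i\ge1$ and $b=\sum m_i^2$, with sums over a cluster. Let $(\lambda,u)$ be the leading eigenpair of the cluster's contribution to $A_m$. Its other eigenvalues are at most $\eta r$, and*

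$$a+\eta b/a\le\lambda\le a+\eta r,\qquad \sin^2(u,v)\le\eta r/a .$$

*If $\eta r\le a/2$, then also $\lambda\le a+\eta b/a+2(\eta r)^2/a$.*

*Proof.* Up to conjugation by signs, the sampled Gram matrix is $\mathbf 1\mathbf 1^\top+\eta B$, where $B$ is block diagonal with all-ones blocks of sizes $m_i$. Since $\|B\|_2\le r$, Weyl's inequalities give the bounds $\eta r$ and $a+\eta r$. The Rayleigh quotient at $\mathbf 1$ gives the lower bound on $\lambda$.

The quadratic form of the cluster's contribution equals $a$ at $v$. Thus $a\le(a+\eta r)\cos^2(u,v)+\eta r\sin^2(u,v)$, which is the angle bound.

In an orthonormal basis starting with $\mathbf 1/\sqrt a$, the Gram matrix has corner entry $a+\eta b/a$, and its other blocks have norm at most $\eta r$. The Schur complement formula gives $\lambda\le a+\eta b/a+(\eta r)^2/(a-\eta r)$. ∎

For Theorem 1, set

$$\beta=D^{1/3},\qquad\eta=\beta/p=lD^{-2/3},\qquad t=l+\eta,\qquad L=\min\{D^{1/6},p^{-1/2}\},$$

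and choose an integer $s\in[L/p,L/p+2]$. The columns of $X$ form the following mutually orthogonal groups:

- a cluster of $N=n-ks=(1-o(1))n$ columns;
- a group of $s$ *outliers*, which are pairwise orthogonal with squared norm $t$;
- $k-1$ *heavy groups*, each consisting of $s$ copies of a vector of squared norm $3l$.

The $k$ leading eigenvalues of $G$ are $3ls$, repeated $k-1$ times, and $N+\eta$. Let $u^*$ be the eigenvector of $XX^\top$ belonging to the latter. Since $\mathcal E_*^2=st^2+(N-1)\eta^2$, where $st^2\sim n^2Lp$ and $\eta\sqrt n=nD^{-1/6}$, we have

$$(1-o(1))\,nD^{-1/6}\le\mathcal E_*=o(n). \tag{3}$$

### 3.3 Linear Kernel

*Proof of Theorem 1(a).* By Chebyshev's inequality, under either scheme each of the $k$ small groups receives between 2 and $2L$ draws with probability $1-o(1)$. Assume this holds. Each heavy group then contributes an eigenvalue larger than $t$ to $A_m$, and $l-2kL\le a<l$.

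Without replacement, $\lambda=a+\eta<t$. The retained directions therefore come from the heavy groups and the outliers. Hence $Q_mv=v$ and $\mathcal E\ge v^\top XX^\top v=N$. By (3), the relative accuracy tends to 0.

With replacement, some column outside the cluster is repeated with probability at most $ksp^2=o(1)$. By Lemma 1 we may also assume $Z\ge D/8$ and $r\le\ln D$. Then $b-a\ge2Z\ge D/4$, so for large $n$

$$\lambda\ge l-2kL+\eta+\frac{\eta D}{4l}\ge t+\frac\beta5. \tag{4}$$

The outliers and the other cluster directions have eigenvalues at most $t$. Thus the retained directions are $u$ and the heavy directions. Applying Lemma 2 to the sample and to the whole cluster gives $\sin^2(u,u^*)=O(D^{-2/3}\ln D)$. By (1) and (3),

$$\mathcal E\le\mathcal E_*+O(nD^{-2/3}\ln D)=(1+o(1))\,\mathcal E_*. \qquad ∎$$

### 3.4 Gaussian Kernel

*Proof of Theorem 1(b).* Take the points $x_i$ constructed for $k=1$. Choose $s$ so that $N$ is even, and let half of the signs $\xi_i$ be negative. We apply the rank-2 method to

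$$G^\theta_{ij}=\exp(-\theta^2\|x_i-x_j\|^2/2),$$

first letting $\theta\to0$ with $n$ fixed.

**Reduction to centered data.** The exponential series gives feature vectors $\Phi_i=(1,\theta x_i,0)+O(\theta^2)$ for $G^\theta$. Let $\bar x=\sum m_ix_i/l$. The leading eigenvector of $\sum m_i\Phi_i\Phi_i^\top$ is $(1,\theta\bar x,0)+O(\theta^2)$. Projecting it out sends $\Phi_i$ to $\theta(0,x_i-\bar x,0)+O(\theta^2)$. Consequently, every limit point of $\mathcal E/\theta^2$ has the form

$$\bar{\mathcal E}=\big\|\bar Q\,[\,\bar\Sigma+n(\bar x-\mu)(\bar x-\mu)^\top]\,\bar Q\big\|_F. \tag{5}$$

Here $\mu=\sum x_i/n$, $\bar\Sigma=XX^\top-n\mu\mu^\top$ and $\bar Q=I-\bar u\bar u^\top$, where $\bar u$ is a leading eigenvector of $\bar A=A_m-l\bar x\bar x^\top$. Using all $n$ columns shows that $\mathcal E_*/\theta^2$ tends to the rank-one residual $\bar{\mathcal E}_*$ of $\bar\Sigma$.

Diagonal sampling is uniform for $G^\theta$, and the column-norm probabilities are $(1+O(\theta^2))/n$. All three schemes with replacement therefore have the same limit. There are finitely many samples for each $n$, so it suffices to prove the claim for $\bar{\mathcal E}_*/\bar{\mathcal E}$ and then take $\theta=\theta(n)$ small enough.

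Balanced signs make $\mu$ orthogonal to $v$ and to $u^*\propto\sum\xi_ix_i$. Hence $(N+\eta,u^*)$ is the leading eigenpair of $\bar\Sigma$. By interlacing, $\bar{\mathcal E}_*$ satisfies (3). We now work on the events of Section 3.3.

**Without replacement.** The difference of two sampled outliers is orthogonal to $\bar x$, so it is an eigenvector of $\bar A$ with eigenvalue $t=\|A_m\|_2$. Since $\bar A\preceq A_m$, the vector $\bar u$ lies in the leading eigenspace of $A_m$, which is spanned by outliers. Thus $\bar Qv=v$ and $\bar{\mathcal E}\ge v^\top\bar\Sigma v=N$.

**With replacement.** Condition on the multiset of cluster multiplicities. For sampled cluster points, $\langle x_i,u\rangle=\xi_i\alpha_i$, where the $\alpha_i\ge0$ are proportional to the entries of the Perron vector of $\mathbf 1\mathbf 1^\top+\eta B$. They satisfy $\sum m_i\alpha_i^2=\lambda\le2l$. The signs at distinct sampled indices are negatively correlated, so

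$$\mathbb E\big[l\langle\bar x,u\rangle^2\big]\le\frac1l\sum m_i^2\alpha_i^2\le2\ln D .$$

By the gap (4),

$$\lambda-\tfrac\beta5\sin^2(\bar u,u)\ge\bar u^\top A_m\bar u\ge\bar u^\top\bar A\bar u\ge u^\top\bar Au=\lambda-l\langle\bar x,u\rangle^2 .$$

It follows that $\sin^2(\bar u,u^*)=O(D^{-1/3}\ln D)$ in probability. Moreover, without conditioning,

$$n\,\mathbb E\|\bar x-\mu\|^2\le\|X\|_F^2/l=O(nD^{-2/3}).$$

Therefore (5) gives, in probability,

$$\bar{\mathcal E}\le\bar{\mathcal E}_*+(N+\eta)\sin^2(\bar u,u^*)+n\|\bar x-\mu\|^2=(1+o(1))\,\bar{\mathcal E}_*. \qquad ∎$$

## 4 Bounds on the Effect of Replacement

Let $R_k=R_k(n,l)$ be the smallest number such that

$$\mathbb E_{\rm wo}\|G-\tilde G_k\|_F\le R_k\,\mathbb E_{\rm wr}\|G-\tilde G_k\|_F$$

for every SPSD $G\in\mathbb R^{n\times n}$. By (2), $R_k\le1/\pi$. We first reduce lower bounds on $R_k$ to the recovery of one direction (Section 4.1). We then treat general rank (Section 4.2), rank one (Section 4.3) and fixed rank (Section 4.4).

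### 4.1 Reduction to a Single Direction

**Lemma 3.** *Given $x_1,\dots,x_{n-1}$ and a unit vector $v$, let $\Gamma=\|Q_mv\|^2$ if $m_n=0$, and $\Gamma=0$ otherwise. Then $\mathbb E_{\rm wo}\Gamma\le R_k\,\mathbb E_{\rm wr}\Gamma$.*

*Proof.* Take $x_n=\Lambda v$. The error $\mathcal E$ differs from $\|Q_mx_n\|^2$ by at most $\sum_{i<n}\|x_i\|^2$. If $m_n=0$, then $Q_m$ does not depend on $\Lambda$. If $m_n\ge1$, then

$$\|Q_mx_n\|^2\le\|Q_mA_mQ_m\|_2\le\lambda_2(A_m)\le\Big\|\sum_{i<n}m_ix_ix_i^\top\Big\|_2 .$$

In both cases $\mathcal E/\Lambda^2\to\Gamma$ as $\Lambda\to\infty$. ∎

### 4.2 Bounds for General Rank

**Theorem 2.** *Let $l<n$.*

*(a) If $1\le k\le l/2$, then $\displaystyle\ \pi\le\frac1{R_k}\le\pi+\frac{kl}{n-l}$.*

*(b) If $1\le k\le l/2$, then $R_k\ge\frac12(1-p)\,e^{kl/6n}$.*

*(c) If $\sqrt n\le l\le n/100$ and $k=l-\lceil3l^2/n\rceil$, then $R_k\ge\pi^{-1}e^{-39l^3/n^2}$.*

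**Corollary 1.** *As $n\to\infty$:*

- *If $2\le l=o(n^{2/3})$, then $\max_kR_k\sim1/\pi$.*
- *If $\sqrt n\le l=o(n)$, then $\ln\max_kR_k\sim l^2/2n$.*
- *If $k$ and $\delta>0$ are fixed and $2k\le l\le\sqrt{(1-\delta)n\ln n}$, then $R_k\sim1/\pi$.*

The corollary follows from (a), (c) and the expansion $\ln(1/\pi)=l(l-1)/2n+O(l^3/n^2)$. We prove the three parts of the theorem using Lemma 3.

**Proof of (a).** Take $k$ outliers of squared norm $t=l-k+\eta\,(1+\frac1{l-k})$, and an orthogonal cluster of $n-k-1$ columns around $v$, where $0<\eta<1/l$. Let $F$ be the event that $m_n=0$ and every outlier is drawn. With $P_0=(l)_k/n^k$,

$$\Pr_{\rm wo}[F]=\frac{(l)_k}{(n)_k}\cdot\frac{n-l}{n-k}\ge(1-p)P_0. \tag{6}$$

If $F$ holds and nothing is repeated, then $\lambda=l-k+\eta<t$ and $\Gamma=1$. So $\mathbb E_{\rm wo}\Gamma\ge\Pr_{\rm wo}[F]$.

Now sample with replacement, and suppose that $m_n=0$ and $a\ge1$. If some outlier is missed, then $u$ is retained. If each outlier is drawn exactly once and a cluster column is repeated, then $\lambda\ge l-k+\eta\,(1+\frac2{l-k})>t$, and $u$ is again retained. In both cases Lemma 2 gives $\Gamma\le\eta l$. Three events remain:

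- $F$ holds with no repetition. This has probability $\pi\Pr_{\rm wo}[F]$.
- $F$ holds and an outlier is repeated. This has probability at most $k(l)_{k+1}/(2n^{k+1})\le kpP_0/2$.
- Only outliers are drawn. Since $(l)_k\ge k^k$, this has probability $(k/n)^l\le(k/n)^{l-k}P_0\le kpP_0/2$.

Hence $\mathbb E_{\rm wr}\Gamma\le\pi\Pr_{\rm wo}[F]+kpP_0+\eta l$. Letting $\eta\to0$ and using (6) proves the upper bound on $1/R_k$. The lower bound is (2). ∎

**Proof of (b).** Use the same groups with $\eta=0$ and $t=l+1$. Then $\Gamma=1$ if $F$ holds or only outliers are drawn, and $\Gamma=0$ otherwise.

Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and let $y=(l-k)/n\in[p/2,1]$. Inclusion–exclusion and the integral formula for finite differences give

$$\Pr_{\rm wr}[F]\le\sum_{j=0}^k(-1)^j\binom kj\Big(1-\frac jn\Big)^l=P_0\,\mathbb E\Big(1-\frac{\sum U_i}n\Big)^{l-k}\le P_0\Big(\frac{1-e^{-y}}y\Big)^k\le P_0e^{-ky/3}.$$

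Also $(k/n)^l\le2^{-k}P_0$. Therefore $\mathbb E_{\rm wr}\Gamma\le2P_0e^{-kp/6}$, and (6) completes the proof. ∎

**Proof of (c).** Put $j=l-k\in[3D,4D]$. Take $s=\lfloor(n-1)/2\rfloor$ outliers of squared norm $l+1$, and $N=n-1-s$ copies of a unit vector $v$ orthogonal to them. Note that $N\ge s\ge n/3$.

We count ordered sequences of $l$ draws that avoid index $n$. Call a draw *new* if it is the first occurrence of an outlier. Then $\Gamma=1$ if at most $j$ draws are not new or no copy of $v$ is drawn. Otherwise $\Gamma=0$.

At most $\binom li(s)_{l-i}(N+l)^i$ sequences have exactly $i$ draws that are not new. Of these, $n_i=\binom li(s)_{l-i}(N)_i$ contain no repetition. For $i\le j$, the ratio of the two counts is at most

$$\Big(\frac{N+l}{N-l}\Big)^j\le e^{7pj}\le e^{28pD}.$$

There are $s^l$ sequences with no copy of $v$. Since $l^2/s\le j$ and $ej/l\le11p<1$,

$$n_j\ge\binom lj(s)_l\ge\Big(\frac lj\Big)^je^{-l^2/s}s^l\ge\Big(\frac l{ej}\Big)^js^l\ge\frac{s^l}{11p}.$$

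Thus $\mathbb E_{\rm wr}\Gamma\le(e^{28pD}+11p)\,n^{-l}\sum_{i\le j}n_i$, whereas $\mathbb E_{\rm wo}\Gamma=\sum_{i\le j}n_i/(n)_l$. Finally, $e^{28pD}+11p\le e^{39pD}$ because $D\ge1$. ∎

### 4.3 Bound for Rank One

At rank one, the growth of $R_1$ like $1/\pi$ ends near $l=\sqrt{n\ln n}$.

**Theorem 3.** *There is an absolute constant $c_0$ such that $R_1(n,l)\le c_0\sqrt n\,\ln n$ for all $n\ge2$ and $1\le l\le n$. For $l=\lceil\sqrt{n\ln n}\rceil$, we have $R_1=\Omega(\sqrt{n/\ln n})$.*

The lower bound follows from Theorem 2(a). For the upper bound, $R_1\le e^D$ lets us assume that $n$ is large and $D\ge100$. The proof couples the two samples, bounds the loss of a direction from below by a convex function, and then estimates the fluctuation of that function.

**Coupling.** We use Hoeffding's coupling. Draw $m$ with replacement, and let $S$ be a uniformly random $l$-set containing its support. Call the multiset $\{m_i:i\in S\}$ the *pattern*. By symmetry, $S$ is uniform and independent of the pattern. Given both, the pattern is arranged uniformly on $S$, so $\mathbb Em_i=1$ for $i\in S$.

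Call a pattern *good* if $r\le\ln n$ and $J=\min\{Z,l-Z\}\ge D/8$. By Lemma 1 and $D\le l$, this has probability at least $1/2$. Fix a good pattern, the set $S$ and a unit vector $v$. Write $A_S$ and $Q_S$ for the matrices of the sample $S$. We will show that

$$\mathbb E\|Q_mv\|^2\ge\frac{\|Q_Sv\|^2}{48\sqrt n\,\ln n}. \tag{7}$$

This is immediate if $A_S=0$ or $Q_Sv=0$, so assume neither holds.

**A convex lower bound.** Write the eigenvector retained from $A_S$ as $\cos\phi\,v+\sin\phi\,v'$, with $v'$ a unit vector orthogonal to $v$. Then $\|Q_Sv\|^2=\sin^2\phi$. Define

$$z_i=(\langle x_i,v\rangle+\mathrm i\langle x_i,v'\rangle)^2\in\mathbb C,\qquad H_m=\sum m_iz_i,\qquad T_m=\sum m_i|z_i| .$$

Let $H$ and $T>0$ be the corresponding sums for $S$. For $w=\cos\alpha\,v+\sin\alpha\,v'$,

$$2\,w^\top A_mw=T_m+\operatorname{Re}(e^{-2\mathrm i\alpha}H_m).$$

For the sample $S$ this is maximized at $\alpha=\phi$, so $H=|H|e^{2\mathrm i\phi}$. For the sample $m$,

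$$T_m+\operatorname{Re}H_m=2v^\top A_mv\ge2\|A_m\|_2(1-\|Q_mv\|^2)\ge(T_m+|H_m|)(1-\|Q_mv\|^2).$$

Since $|H_m|\le T_m\le rT$ and $\mathbb EH_m=H$, we obtain

$$\mathbb E\|Q_mv\|^2\ge\frac{\mathbb E|H_m|-\operatorname{Re}H}{2rT}. \tag{8}$$

**Fluctuation bound.** Form $J$ disjoint pairs of pattern entries, each consisting of a zero and a positive entry $d_j\ge1$. Condition on the arrangement up to swaps within these pairs, and let $\{i_j,i_j'\}$ be the indices receiving pair $j$. Then $H_m$ is a constant plus

$$Y=\tfrac12\sum_{j\le J}\pm\, d_j(z_{i_j}-z_{i_j'}),$$

with independent uniform signs. Symmetry gives $\mathbb E|H_m|\ge\mathbb E|Y|$. The bound $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$ and Hölder's inequality give

$$\mathbb E|Y|\ge\sqrt{\mathbb E|Y|^2/3}\ge\frac1{4\sqrt J}\sum_j|z_{i_j}-z_{i_j'}| .$$

Now remove the conditioning on the arrangement. Each $\{i_j,i'_j\}$ is a uniform pair in $S$, so the mean of $|z_{i_j}-z_{i_j'}|$ is at least $\frac1l\sum_{i\in S}|z_i-H/l|\ge(T-|H|)/l$. With $\kappa=1/(12\sqrt n)\le\sqrt J/(4l)$, this gives

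$$\mathbb E|H_m|\ge\kappa\,(T-|H|).$$

**Completing the proof.** If $|H|\le\kappa T/4$, the last bound shows that the numerator in (8) is at least $\kappa T/2$. Otherwise, by Jensen's inequality, the numerator is at least

$$|H|-\operatorname{Re}H=2|H|\sin^2\phi\ge\tfrac12\kappa T\sin^2\phi .$$

Both cases imply (7). Averaging over $S$ and the pattern gives

$$\mathbb E_{\rm wo}\|Q_mv\|^2\le96\sqrt n\,\ln n\;\mathbb E_{\rm wr}\|Q_mv\|^2 .$$

Taking $v=u_1^*$ and using both sides of (1), we conclude that $R_1\le1+96\sqrt n\,\ln n$. ∎

### 4.4 Bounds for Fixed Rank

Kumar et al. (2009) fix $k$ and sample a given percentage of the columns. In this regime the exponent $1/2$ is again optimal at rank one, and no single exponent works for all fixed ranks.

**Theorem 4.** *Suppose that $l/n$ stays bounded away from 0 and 1 as $n\to\infty$. Then $R_1=n^{1/2+o(1)}$, and for every fixed $k\ge6$,*

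$$R_k\ge n^{\lfloor k/6\rfloor/2-o(1)}.$$

The proof first locates the leading eigenvalue of a cluster under each scheme. At rank one, we place a competing eigenvalue between the two locations. At higher rank, we build a filter with a multiple zero at one of them. The notation $\tilde O$ hides powers of $\ln n$.

**Location of the eigenvalue.** Split the first $n-1$ columns as evenly as possible into a fixed number $\nu$ of groups, and put $M=l/\nu$. One group is a cluster with $\eta\le n^{3/4}$. Condition on $m_n=0$, which has probability $\Theta(1)$ under both schemes. Let $\gamma=1$ without replacement and $\gamma=1+p$ with replacement.

Outside an event of probability $n^{-\omega(1)}$, the following hold:

- every group receives $M+\tilde O(\sqrt n)$ draws, by Hoeffding's inequality;
- $r\le\ln n$, by Lemma 1;
- $b=\gamma M+\tilde O(\sqrt n)$.

For the last claim, $b=a$ without replacement. With replacement, $\mathbb Eb=(1+p)M+O(1)$, and McDiarmid's inequality applies to $\sum\min\{m_i,\ln n\}^2$. By Lemma 2,

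$$\lambda=M+\gamma\eta+\tilde O(\sqrt n). \tag{9}$$

The exceptional event contributes $n^{-\omega(1)}$ to $\mathbb E\Gamma$, which is negligible in both constructions below.

**Rank one.** Take $\nu=2$ and $\eta=n^{1/2+\delta}$, with $0<\delta\le1/4$. The second group consists of copies of a vector orthogonal to the cluster, with squared norm $1+(1+p/2)\eta/M$. Its sample eigenvalue is $M+(1+p/2)\eta+\tilde O(\sqrt n)$. By (9), $\Gamma=1$ without replacement, while Lemma 2 gives $\Gamma=\tilde O(\eta/n)$ with replacement. Lemma 3 yields $R_1\ge n^{1/2-\delta-o(1)}$ for every such $\delta$. Theorem 3 gives the matching upper bound.

**The filter.** We use a chain of triangles, modeled on the cascaded triplets of microwave filter design (see Levy and Petre, 2001). Let $q=\lfloor k/6\rfloor$, $d=3q$, $\nu=k+1$, $\eta=n^{3/4}$ and $\epsilon=1/n$. Put

$$\zeta_j=1+(1+p)\eta/M\quad(1\le j\le q),\qquad \zeta_j=0\quad(q<j\le d).$$

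Label $2d+1$ of the groups $0,1,\dots,d,1',\dots,d'$. Define a symmetric matrix $K$, indexed by all $k+1$ groups, with diagonal entries 3 except for $K_{dd}=1$. Its only nonzero off-diagonal entries, up to symmetry, are

$$K_{j-1,j'}=K_{j',j}=\epsilon,\qquad K_{j-1,j}=\frac{\epsilon^2}{3-\zeta_j}\qquad(1\le j\le d).$$

For large $n$, $K$ is positive definite, so it is the Gram matrix of vectors $y_\tau$. Group $d$ is the cluster $y_d+\sqrt\eta\,e_i$, with each $e_i$ orthogonal to every $y_\tau$. Each other group $\tau$ consists of copies of $y_\tau$. We apply Lemma 3 with $v=y_0/\sqrt3$.

The matrix $W$ differs from its block diagonal part $W^0$ by at most $l\epsilon\le1$ in spectral norm. So $A_m$ has $k$ eigenvalues equal to $(3+o(1))M$, and these are retained. The next eigenvalue, $\lambda_*$, satisfies (9). All others are $\tilde O(\eta)$.

**A product formula.** Let $w$ be a discarded unit eigenvector of $A_m$, with eigenvalue $\lambda_w$. Let $M_\tau$ be the number of draws from group $\tau$, and put

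$$g_\tau=\sum_{i\in\text{group }\tau}m_i\langle x_i,w\rangle,\qquad h_\tau=3-\lambda_w/M_\tau\in[1,3].$$

For $\tau\ne d$, the inner product of $A_mw=\lambda_ww$ with $y_\tau$ gives

$$h_\tau g_\tau+\sum_{\rho\ne\tau}K_{\tau\rho}g_\rho=0 .$$

In particular, $g_{j'}=-\epsilon(g_{j-1}+g_j)/h_{j'}$. Substituting this into the equations for $0\le j<d$ gives

$$(h_j+O(\epsilon^2))\,g_j=\epsilon^2(\Delta_jg_{j-1}+\Delta_{j+1}g_{j+1}),\qquad \Delta_j=\frac1{h_{j'}}-\frac1{3-\zeta_j},$$

where the first term on the right is absent for $j=0$. By induction on $j$,

$$g_j=\frac{\epsilon^2\Delta_{j+1}\,g_{j+1}}{h_j+O(\epsilon^2)} .$$

Since $|\Delta_j|\asymp|\lambda_w/M_{j'}-\zeta_j|$ and $g_0=\sqrt3\,M_0\langle v,w\rangle$, we obtain

$$\langle v,w\rangle^2\asymp\epsilon^{4d}\,\frac{g_d^2}{n^2}\prod_{j=1}^d\Big(\frac{\lambda_w}{M_{j'}}-\zeta_j\Big)^2. \tag{10}$$

**With replacement.** Every factor of the product in (10) is $O(1)$. If $\lambda_w=\lambda_*$, then by (9) each of the first $q$ factors is $\tilde O(n^{-1})$. For any other discarded eigenvalue, each of the last $2q$ factors is $\tilde O(n^{-1/2})$. In both cases the product is $\tilde O(n^{-q})$. Over an orthonormal eigenbasis, the numbers $g_d^2$ sum to $a^2+\eta b=O(n^2)$. Hence

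$$\Gamma=\tilde O(\epsilon^{4d}n^{-q}).$$

**Without replacement.** Take $\lambda_w=\lambda_*$. By (9), each of the first $q$ factors has order $(p\eta/M)^2\asymp n^{-1/2}$, and the others have order 1.

Let $\mathbf 1_d\in\mathbb R^l$ be the indicator of the draws from the cluster. It is an eigenvector of $W^0$ whose eigenvalue is separated from the others by $\Omega(n)$. Since $\|W-W^0\|_2\le1$, the unit eigenvector $\omega$ of $W$ for $\lambda_*$ satisfies $\langle\mathbf 1_d,\omega\rangle^2=(1-o(1))a$. Thus $g_d^2=\lambda_*\langle\mathbf 1_d,\omega\rangle^2\asymp n^2$, and

$$\Gamma=\Omega(\epsilon^{4d}n^{-q/2}).$$

Lemma 3 now gives $R_k\ge n^{q/2-o(1)}$. ∎

### 4.5 Analysis of the Bounds

Our examples are tuned worst cases, and they contradict neither the experiments nor the additive bound of Kumar et al. (2009). The lower bounds on $R_k$ use one column of very large norm. Theorem 1(b) shows that the reversal itself needs no such column. Its matrices have unit diagonal, so they lie in the class on which those authors compare their bound with the earlier one.

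Theorem 2(b) and (c) remain valid if repeated columns are discarded, because $\Gamma$ in their proofs depends only on the set of sampled indices. The other lower bounds use the multiplicities.

All of these separations come from truncating $W$ before inverting it. To see this, let $\hat G_m=CW^+C^\top$. Under the coupling of Section 4.3,

$$0\preceq(\hat G_m)_k\preceq\hat G_m\preceq\hat G_S\preceq G .$$

The eigenvalues of $\hat G_S$ are dominated by those of $G$, so

$$\|G-(\hat G_S)_k\|_F\le\|G-\hat G_S\|_F+\mathcal E_*\le2\,\|G-(\hat G_m)_k\|_F .$$

Thus, if the rank is reduced at the end, as Pourkamali-Anaraki and Becker (2019) recommend, sampling without replacement loses at most a factor of 2.

## 5 Conclusion

The observed advantage of sampling without replacement cannot be turned into a constant-factor guarantee for the rank-$k$ Nyström method. For $\sqrt n\ll l\ll n$, that scheme can be by far the worst of the four standard ones, even on a Gaussian kernel at rank two. We determined the largest loss over all ranks asymptotically for $l=o(n^{2/3})$, and the optimal exponent at rank one.

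For fixed $k\ge2$ we have no polynomial upper bound on $R_k$ that holds for all $l$. Whether one exists remains open. By Theorem 4, its degree would have to grow at least linearly in $k$.
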